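\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\newcommand{\x}{{\tilde x}}
\newcommand{\tX}{{\tilde X}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cF}{{\cal F}}
\newcommand{\av}[2]{\left\langle #1\right\rangle_{#2}}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}
\baselineskip=16pt
\leftline{\Large\bf The bottleneck equations from one comparison}
\bigskip
\leftline{Claude. Autonomous unpublished manuscript}
\bigskip\bigskip\hrule\bigskip\bigskip

An optimal information bottleneck assigns a signal $x$ to a codeword $\x$
with a weight that decays exponentially in the divergence between what $x$
and $\x$ predict about a second signal $y$. We give a short proof of this
theorem of Tishby, Pereira and Bialek. The two sides of their equation are
both encoders, and there is an explicit function that has the same average
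under each. Subtracting this average from the two costs leaves quantities of
opposite sign, and the theorem follows. No derivative is taken and no
auxiliary optimization problem is solved. Zero probabilities are allowed
throughout. The same two lines give the exact decrease of the cost in each
step of the bottleneck algorithm. As a supplement, which needs heavier tools,
we show that the encoders produced by the algorithm always tend to a single
limit.

\newpage

\section{Introduction}

A summary of a signal $X$ can be judged by how little it retains about $X$
and how much it retains about some other signal $Y$. Tishby, Pereira and
Bialek \cite{TPB} turned this into a variational principle, the information
bottleneck. Their main result (Theorem 4 of Ref.~\cite{TPB}) says that an
optimal summary has the exponential form familiar from rate distortion
theory, with a Kullback--Leibler divergence in the place of the distortion.
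Their Theorem 5 adds that the resulting equations can be solved by iteration.

Why should an optimum have this form? The original answer is a calculation
of derivatives. The other known answer replaces the problem by a larger one,
in which the unknowns can be optimized one at a time. But the equation to be
proved already names a rival to any proposed optimum, namely its own right
hand side. It is enough to compare the costs of these two.

In this note we make that comparison directly. The argument is a
streamlining of the second answer and rests on the same inequality, the
non--negativity of relative entropy. Its gain is that the larger problem and
all of its partial minimizations disappear. After recalling the earlier
derivations we give the whole proof in Section~\ref{main}. The sections that
follow it concern the algorithm and play no part in the main theorem.

\section{Encoders and their cost}

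Let $X$, $Y$ and the codebook $\tX$ be finite, and fix a distribution
$p(x,y)$ with $p(x)>0$ for every $x$. An {\em encoder} is a conditional
distribution $q(\x|x)$. It determines the joint distribution
$p(x,y)q(\x|x)$, whose marginals and conditionals we denote by the same
letter as the encoder. Thus $q(\x)=\sum_x p(x)q(\x|x)$, and the {\em decoder}
$q(y|\x)$ is defined for the codewords in use, those with $q(\x)>0$. The
brackets $\av{\cdot}{q}$ denote the average under this joint distribution,
taken over triples of positive probability. Logarithms are natural.

For $\beta>0$ the cost of an encoder is\footnote{At $\beta=0$ a minimizer has
$I(X;\tX)=0$, so $p(\x|x)=p(\x)$. This is Eq.~(\ref{sc}) with zero exponent.}
\begin{equation}\label{L}
\cL[q]=I(X;\tX)-\beta I(\tX;Y)
=\av{\log\frac{q(\x|x)}{q(\x)}-\beta\log\frac{q(y|\x)}{p(y)}}{q}.
\end{equation}
We need one fact about two distributions $a$ and $b$. Applying
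$\log s\ge 2-2/\sqrt s$ to each term gives
\begin{equation}\label{gibbs}
D_{KL}[a|b]=\sum_i a_i\log\frac{a_i}{b_i}\ \ge\
\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2 .
\end{equation}
In particular, a divergence is non--negative and vanishes only if $a=b$.

\subsection{Optimality through derivatives:\\ Lagrange multipliers}

The proof in Ref.~\cite{TPB} attaches a multiplier to each normalization
constraint and differentiates $\cL$, keeping track of how the induced
distributions move with the encoder. This identifies the stationary points
with positive entries. Minimizers on the boundary call for a further
argument, and they do occur. If $X=Y$ is a fair bit, there are two codewords,
and $\beta>1$, then $\cL=(1-\beta)I(X;\tX)$ and every minimizer is
deterministic.

\subsection{The alternating minimization argument}\label{old}

The simplest complete proof that we know in the literature follows Blahut
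\cite{Blahut} and Csisz\'ar and Tusn\'ady \cite{CT}. It is outlined in the
discussion of the algorithm in Ref.~\cite{TPB}, and its steps are written out
without derivatives, for a more general cost, by Kamatsuka and Yoshida
\cite[Propositions 1, 5 and 6]{KY}; see also Ref.~\cite{ZES}. One first
expresses $I(X;\tX)$ as a minimum over trial marginals and $I(\tX;Y)$ as a
maximum over trial decoders. This turns the problem into a triple
minimization, and a minimizer of $\cL$ extends to a minimizing triple. One
then freezes two members of the triple and solves for the third by the Gibbs
variational principle.

Hayashi and Yang \cite[Theorem 1 and Corollary 2]{HY}, who also treat quantum
systems, proceed similarly with a functional of two encoders, which they
minimize in each argument in turn. References \cite{KY,HY} are the closest
predecessors of what follows.

\section{Optimality through one comparison:\\ The direct proof}

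\subsection{The self-consistent equations}\label{main}

\begin{theorem}[Tishby, Pereira and Bialek]\label{T1}
Every encoder $p(\x|x)$ that minimizes $\cL$ obeys
\begin{equation}\label{sc}
p(\x|x)=\frac{p(\x)}{Z(x,\beta)}
\exp\Big[-\beta\sum_y p(y|x)\log\frac{p(y|x)}{p(y|\x)}\Big],
\end{equation}
where $Z(x,\beta)$ normalizes the right hand side and
\begin{equation}\label{bayes}
p(\x)=\sum_x p(x)p(\x|x),\qquad p(y|\x)=\sum_x p(y|x)p(x|\x).
\end{equation}
\end{theorem}
The right hand side of Eq.~(\ref{sc}) is read as zero when $p(\x)=0$ or the
sum over $y$ is infinite. Equations (\ref{bayes}) hold for every encoder, by
the definition of the joint distribution.

\medskip
\begin{proof}
Call the right hand side of Eq.~(\ref{sc}) $g(\x|x)$. Wherever $p(\x|x)>0$
the exponent is finite, since $p(y|\x)\ge p(y|x)p(x|\x)$. So $Z>0$, and $g$
is an encoder that is positive wherever $p$ is. For $p(x,y)g(\x|x)>0$ put
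\[
h=\log\frac{g(\x|x)}{p(\x)}-\beta\log\frac{p(y|\x)}{p(y)} .
\]
By the definition of $g$,
\[
\sum_y p(y|x)\,h=-\log Z(x,\beta)-\beta D_{KL}[p(y|x)|p(y)] ,
\]
which does not depend on $\x$. Hence $\av{h}{p}=\av{h}{g}$. Subtracting this
number $c$ from Eq.~(\ref{L}) leaves only averaged divergences:
\begin{align}
\cL[p]-c&=\av{\log\frac{p(\x|x)}{g(\x|x)}}{p}\ \ge\ 0,\label{up}\\
\cL[g]-c&=-\av{\log\frac{g(\x)}{p(\x)}}{g}
-\beta\av{\log\frac{g(y|\x)}{p(y|\x)}}{g}\ \le\ 0.\label{down}
\end{align}
Since $\cL[p]\le\cL[g]$, equality holds in (\ref{up}), and so $p=g$.
\end{proof}

\noindent{\bf Comments:}
\begin{enumerate}
\item
The function $h$ is the integrand of Eq.~(\ref{L}) with the encoder taken
from $g$ and with the marginal and decoder taken from $p$. This explains the
cancellations in (\ref{up}) and (\ref{down}). The observation
$\av{h}{p}=\av{h}{g}$ takes the place of the enlarged problem and the three
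partial optimizations of Section~\ref{old}.

\item
Minimality entered only in the last line. For any encoder $p$, write $Gp=g$,
and let $D(p|g)$ be the average in (\ref{up}). Then
\begin{equation}\label{gain}
\cL[p]-\cL[g]=D(p|g)+\av{\log\frac{g(\x)}{p(\x)}}{g}
+\beta\av{\log\frac{g(y|\x)}{p(y|\x)}}{g}.
\end{equation}
The consequence $\cL[p]-\cL[g]\ge D(p|g)$ is Eq.~(35) of Ref.~\cite{HY}, and
the identity itself can be assembled from Eqs.~(22) and (30) there. Similar
decompositions are familiar for the EM algorithm \cite{NH}. Our claim is only
to the shorter derivation.

\item
Local minima and stationary points are covered as well. If an encoder $q$
vanishes wherever $g$ does, then $\av{h}{q}=c$, and the same subtraction
gives
\begin{equation}\label{gen}
\cL[q]-c=D(q|g)-\av{\log\frac{q(\x)}{p(\x)}}{q}
-\beta\av{\log\frac{q(y|\x)}{p(y|\x)}}{q}.
\end{equation}
Dropping the last two terms and using the convexity of $D(\cdot|g)$,
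\begin{equation}\label{seg}
\cL[(1-\epsilon)p+\epsilon g]\le\cL[p]-\epsilon D(p|g),
\qquad 0\le\epsilon\le1 .
\end{equation}
Thus an encoder with $p\ne g$ is neither a local minimum nor a stationary
point. Conversely, if $p=g$ and all its entries are positive, then the three
divergences in Eq.~(\ref{gen}) are smooth and minimal at $q=p$, so $p$ is
stationary.

\item
The proof of Theorem~\ref{T1} is unchanged for countable $Y$. When
$g(\x|x)>0$, the divergences of $p(y|x)$ from $p(y)$, $p(y|\x)$ and $g(y|\x)$
are all finite, so every sum over $y$ converges absolutely.
\end{enumerate}

\subsection{The iterative algorithm}

One round of the algorithm of Ref.~\cite{TPB} computes the marginal and the
decoder from Eq.~(\ref{bayes}) and inserts them in Eq.~(\ref{sc}). In our
notation it is $p_{n+1}=Gp_n$. It is analyzed there through a free energy, in
which a marginal $a(\x)$ and a decoder $b(y|\x)$ vary independently of the
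encoder:
\[
\cF[q;a;b]=\av{\log\frac{q(\x|x)}{a(\x)}
+\beta\log\frac{p(y|x)}{b(y|\x)}}{q}\ \in[0,\infty].
\]
The conclusions of that analysis follow from the previous section.

\begin{theorem}\label{T2}
At every local or global minimum $(p,a,b)$ where $\cF$ is finite, we have
$a(\x)=p(\x)$, and $b(y|\x)=p(y|\x)$ for the codewords in use. Moreover
Eq.~(\ref{sc}) holds, and
\[
\cF=-\av{\log Z(x,\beta)}{p}
=I(X;\tX)+\beta\av{D_{KL}[p(y|x)|p(y|\x)]}{p}.
\]
From any initial encoder, the free energy of $p_n$ with its own marginal and
decoder decreases to a limit, and every limit point of $p_n$ solves
Eq.~(\ref{sc}).
\end{theorem}

\begin{proof}
Comparison with Eq.~(\ref{L}) gives
\[
\cF[q;a;b]=\cL[q]+\beta I(X;Y)+\av{\log\frac{q(\x)}{a(\x)}}{q}
+\beta\av{\log\frac{q(y|\x)}{b(y|\x)}}{q}.
\]
This is convex in $(a,b)$, so at a minimum the last two terms vanish, which
identifies $a$ and $b$. All encoders on the segment from $p$ to $Gp$ use the
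same codewords, so $a$ and $b$ can follow the segment continuously while
keeping these terms zero. Then (\ref{seg}) forces $p=Gp$. Substitution in the
definition of $\cF$ gives the two expressions for its value.

Along the iteration the free energy is $\cL[p_n]+\beta I(X;Y)\ge0$. By
Eq.~(\ref{gain}) it decreases, and $\sum_n D(p_n|p_{n+1})<\infty$. Hence
$Gp_n-p_n\to0$ by (\ref{gibbs}), and it remains to see that $G$ is
continuous. The unnormalized weight in Eq.~(\ref{sc}) is
\[
p(\x)\prod_{y:\,p(y|x)>0}\Big(\frac{p(y|\x)}{p(y|x)}\Big)^{\beta p(y|x)} .
\]
It is continuous in the encoder where $p(\x)>0$, and also where $p(\x)=0$,
because it never exceeds $p(\x)$. Finally, $Z>0$ for every encoder.
\end{proof}

The limiting value need not be the global minimum. An encoder that ignores
$x$ is fixed by $G$, although it is not optimal for the fair bit considered
above.

\subsection{The limit of the iterations}

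The convergence argument of Ref.~\cite{TPB} concerns the values of $\cF$. Do
the encoders themselves converge? This is asserted in Theorem 3 of
Ref.~\cite{HY}, but the argument given there passes from vanishing
divergences between consecutive iterates to the Cauchy property, a step that
needs further justification. We supply a proof for the classical problem.
Unlike the preceding ones, it is not elementary.

We quote Kurdyka's gradient inequality \cite[Theorem 1]{Kurdyka}, for the
real field with exponentiation, which is o-minimal by Wilkie's theorem
\cite{Wilkie}. If $f$ is a positive $C^1$ function on a bounded open subset
of $\mathbb R^k$, definable in this structure, then there are $\rho>0$ and a
non--increasing integrable function $\psi:(0,\rho)\to(0,\infty)$ such
that\footnote{Kurdyka's formulation is $|\nabla(\Psi\circ f)|\ge\kappa>0$
for small $f$, with $\Psi$ positive, increasing, definable and $C^1$. Near
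zero $\Psi'$ is integrable and, being definable, monotone. Take
$\psi=\Psi'/\kappa$ if this is non--increasing, and a constant upper bound
for it otherwise.}
\begin{equation}\label{K}
\psi(f)\,|\nabla f|\ge1\quad\mbox{wherever } f<\rho .
\end{equation}
Using such an inequality to sum the steps of a descent method is standard
\cite{ABS}. It has been done for other bottleneck algorithms \cite{HEE,ZAS}
and, with a change of coordinates, for Bregman proximal methods \cite{CFS}.
Here we control the gradient near the boundary by taking square roots and
deleting the smallest entries of the encoder.

\begin{theorem}\label{T3}
From any initial encoder, the sequence $p_n$ converges to a solution of
Eq.~(\ref{sc}).
\end{theorem}

\begin{proof}
Let $\cL_\infty=\lim\cL[p_n]$, $v_n=\cL[p_n]-\cL_\infty$ and
$\Delta_n=v_n-v_{n+1}$. By (\ref{gibbs}) and (\ref{gain}),
\begin{equation}\label{step}
\sum_{x,\x}\Big(\sqrt{p_n(\x|x)}-\sqrt{p_{n+1}(\x|x)}\Big)^2
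\le\delta_n\equiv\frac{\Delta_n}{\min_x p(x)} .
\end{equation}
In view of Theorem~\ref{T2} it suffices to show $\sum_n\sqrt{\Delta_n}<\infty$.
We may assume that every $\Delta_n$ is positive, since otherwise the sequence
is eventually constant. Implied constants below depend only on $p(x,y)$,
$\beta$ and $|\tX|$.

{\em Coordinates.} For a real array $u=(u_{x\x})$ whose rows have Euclidean
norms $|u_x|\in(\frac12,2)$, set $q(\x|x)=u_{x\x}^2/|u_x|^2$ and
$f(u)=\cL[q]-\cL_\infty$. Up to an additive constant, $f$ equals
\begin{multline*}
\sum_{x,\x}p(x)q(\x|x)\log q(\x|x)+(\beta-1)\sum_\x q(\x)\log q(\x)\\
-\beta\sum_{y,\x}q(y,\x)\log q(y,\x),
\end{multline*}
so it is definable. Each term is a multiple of $S\log S$, where $S$ is a
non--negative combination of squares of the normalized coordinates. Since
$|\nabla S|=O(\sqrt S)$, such a term is $C^1$, with zero gradient where
$S=0$. Thus (\ref{K}) applies to $f$ on the set where $f>0$.

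For $q(\x|x)>0$ put
\[
k_q(x,\x)=\log q(\x|x)+(\beta-1)\log q(\x)-\beta\sum_y p(y|x)\log q(y,\x),
\]
and let $\bar k_q(x)$ be its mean under $q(\cdot|x)$. At $u=\sqrt q$, the
derivative $\partial f/\partial u_{x\x}$ is
$2p(x)\sqrt{q(\x|x)}\,[k_q(x,\x)-\bar k_q(x)]$ if $q(\x|x)>0$, and zero
otherwise. A mean minimizes the squared deviation, so for every function
$\lambda(x)$,
\begin{equation}\label{grad}
|\nabla f(\sqrt q)|^2\le
4\sum_{x,\x:\ q(\x|x)>0}q(\x|x)\,[k_q(x,\x)-\lambda(x)]^2 .
\end{equation}

{\em Deleting small entries.} Fix $n$ so large that $8|\tX|\delta_n\le1$, and
write $p,g,\delta$ for $p_n,p_{n+1},\delta_n$. By the definition of $g$ there
is a function $\lambda(x)$ with
\[
k_p(x,\x)-\lambda(x)=\log\frac{p(\x|x)}{g(\x|x)}
\quad\mbox{wherever } p(\x|x)>0 .
\]
Form an encoder $r$ by setting to zero the entries $p(\x|x)\le4\delta$ and
renormalizing each row. Every entry changes by $O(\delta)$.

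Consider a surviving entry $m=p(\x|x)>4\delta$, for which
$m\le r(\x|x)\le2m$. By (\ref{step}),
$|\sqrt{g(\x|x)/m}-1|\le\sqrt{\delta/m}<\frac12$, so
$k_p-\lambda=O(\sqrt{\delta/m})$ at this entry. Each probability whose
logarithm enters $k_q(x,\x)$ with nonzero weight is at least $\mu m$, both
for $q=p$ and for $q=r$, where $\mu$ is the least positive value of $p(x,y)$.
Its two values differ by $O(\delta)$. Therefore
$k_r-k_p=O(\delta/m)=O(\sqrt{\delta/m})$, and each term of (\ref{grad}) with
$q=r$ is $O(\delta)$. Also, $s\log s$ is H\"older continuous on $[0,1]$ with
exponent $2/3$. We conclude that, for some constant $C$,
\[
|\nabla f(\sqrt r)|\le C\sqrt{\Delta_n},\qquad
|f(\sqrt r)-v_n|\le C\Delta_n^{2/3}.
\]

{\em Summation.} Let $n$ also be so large that $3v_n/2<\rho$. If
$C\Delta_n^{2/3}\le v_n/2$, then $v_n/2\le f(\sqrt r)<\rho$, and (\ref{K})
gives $1\le C\psi(v_n/2)\sqrt{\Delta_n}$. In the opposite case,
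$1\le(2C/v_n)^{3/4}\sqrt{\Delta_n}$. The function
$\chi(v)=C\psi(v/2)+(2C/v)^{3/4}$ is non--increasing and integrable near
zero, and in both cases
\[
\sqrt{\Delta_n}\le\chi(v_n)\Delta_n\le\int_{v_{n+1}}^{v_n}\chi(v)\,dv .
\]
These integrals have a finite sum.
\end{proof}

It follows that the marginals converge too, as do the decoders of all
codewords that remain in use in the limit.

\subsection*{Further work}

Theorem~\ref{T3} gives no explicit rate, because the function $\psi$ is not
explicit. It would be useful to have one near the values of $\beta$ at which
solutions bifurcate. We also do not know whether Theorem~\ref{T3} admits a
proof as elementary as that of Theorem~\ref{T1}.

\end{document}
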